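# Mixing Limit-Inferior and Limit-Superior Mean-Payoff Objectives in Pushdown Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted pushdown graphs model the resource consumption of recursive programs. In each dimension an infinite path has two long-run averages, the limit inferior and the limit superior. Conjunctions of non-strict lower bounds on the limits inferior are known to be decidable in polynomial time. We study one-player pushdown graphs with conditions that refer to both kinds of limits, and obtain the following results. (1) The set of vectors of limits achieved by infinite paths is effectively semialgebraic. In contrast to finite graphs it need not be a finite union of polyhedra, even with one counter and one dimension. (2) The existence of a path that satisfies a given Boolean combination of polynomial inequalities between the limits is NEXPTIME-complete. (3) The lower bound holds already for two dimensions, weights in $\{-1,0,1\}$, and a fixed conjunction of two limit-inferior constraints and one limit-superior constraint. (4) With one constraint of each kind, on two dimensions, the problem is NP-hard, whereas conjunctions of non-strict lower bounds on the limits superior are decidable in polynomial time.

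## 1 Introduction

**Mean-payoff objectives in pushdown graphs.** A pushdown graph describes the control flow of a program with recursion, and weight vectors on its transitions describe the production and consumption of resources. The average weight of the prefixes of an infinite path need not converge. A lower bound on its limit inferior says that a level of performance is eventually sustained, up to any positive tolerance. A lower bound on its limit superior says that the level is approached infinitely often.

**Why both limits are needed.** Negation exchanges the two limits. Consider the specification "if the long-run supply of two resources is sufficient, then the long-run cost stays below a threshold". A counterexample is a path that satisfies two limit-inferior constraints and one limit-superior constraint. For this reason the quantitative specification languages that are closed under complement contain both limits [1, 3, 4].

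**Previous results and open questions.**

1. *(Finite-state graphs).* The achievable vectors of limits form a computable finite union of polytopes [4]. Mean-payoff expressions, which combine the limits with $\min$, $\max$ and sum, are decidable [4, 14]. A conjunction that mixes the two limits is solved in polynomial time, with one linear program for each strongly connected component and each limit-superior constraint (see [14, 16]).
2. *(Finite-state games).* Limit-inferior conjunctions and mixed conjunctions are both coNP-complete [16], and arbitrary Boolean combinations are undecidable [15].
3. *(Pushdown graphs).* One mean-payoff constraint is decidable in polynomial time [5], also together with a Büchi condition [12]. Chatterjee and Velner [6] gave a polynomial-time algorithm for conjunctions of limit-inferior constraints in any dimension, based on hyperplane separation. Two-player pushdown games are undecidable already for one constraint [5].

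Thus in finite-state models, mixing the two limits in a conjunction does not change the complexity. To our knowledge the mixture has not been studied for pushdown graphs, and we ask: (A) Is it decidable, and is the set of achievable vectors still polyhedral? (B) Does the polynomial bound of [6] extend to mixed conjunctions, at least when the dimension and the weights are fixed?

**Our contributions.**

1. *(Decidability).* The set of achievable vectors is effectively semialgebraic, and every Boolean combination of polynomial inequalities between the limits can be decided in NEXPTIME (Section 2: Theorem 1). The set need not be polyhedral, and the optimal value of a mean-payoff expression can be irrational (Section 2: Example). This answers (A).
2. *(Hardness).* The problem is NEXPTIME-hard for two dimensions, weights in $\{-1,0,1\}$, and the fixed condition
$$\mathsf{LimInfAvg}_1\ge 0\ \wedge\ \mathsf{LimInfAvg}_2\ge 0\ \wedge\ \mathsf{LimSupAvg}_1\ge \tfrac12$$
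(Section 3: Theorem 3). It follows that the problem of [6] in three dimensions becomes NEXPTIME-complete when one limit inferior is replaced by a limit superior (Section 3: Corollary 1). Since P $\neq$ NEXPTIME, the answer to (B) is unconditionally negative.
3. *(The mixture causes the hardness).* Conjunctions of non-strict lower bounds on limits superior are decidable in polynomial time (Section 2: Theorem 2). One constraint of each kind, on two dimensions, is already NP-hard (Section 3: Theorem 4).

**Related techniques.** We take non-decreasing cycles and cones of pumpable pairs from [5, 6], and the use of a separate witness for each limit-superior constraint from the finite-state case [4, 16]. The closest work in technique is the NEXPTIME-completeness of reachability in continuous pushdown vector addition systems [2]. It also turns a bounded derivation tree with inserted pumps into an exponential linear system. There every transition is scaled by its own factor, so the size of a push is unrelated to that of the matching pop. Here the two are tied, which is what our lower bounds exploit. Moreover, our constraints are asymptotic and have unknown coefficients. In the lower bound, the encoding of tilings by cancelling edge colours is as in [11]. Forcing a sequence of weak multiplications to be exact by one final test is a known method for Petri nets (e.g., [7]).

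## 2 Pushdown Graphs with General Mean-Payoff Conditions

In this section we characterize the achievable vectors by linear systems and derive the upper bounds. We begin with the definitions.

**Weighted pushdown systems.** A *weighted pushdown system* (WPS) $\mathcal A$ has a finite set $Q$ of states, a finite stack alphabet $\Gamma$, a finite set $E$ of edges, and a weight function $w:E\to\mathbb Z^k$ given in binary. An edge is enabled by a *head* $(q,\gamma)$, that is, by a state and a top symbol. It changes the state and executes a skip, a pop, or a push of one symbol. Paths start in $(\bot,q_0)$, where the bottom symbol $\bot$ is never pushed or popped. We identify a path with its sequence of edges.

**Values and conditions.** For an infinite path $\pi$, let $\mathsf{LimInfAvg}_i(\pi)$ and $\mathsf{LimSupAvg}_i(\pi)$ be the limit inferior and the limit superior of $w_i(v)/|v|$ over the prefixes $v$ of $\pi$. These $2k$ numbers form the *value* of $\pi$. We denote by $\mathsf{Val}(\mathcal A)\subseteq\mathbb R^{2k}$ the set of values of infinite paths.

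A *condition* $\Phi$ is a Boolean combination of polynomial inequalities in $2k$ variables, where a polynomial is given as a list of monomials with integer coefficients. The *general problem* asks, given $\mathcal A$ and $\Phi$, whether some point of $\mathsf{Val}(\mathcal A)$ satisfies $\Phi$.

**Example.** Consider a one-counter system with a skip edge $c$ of weight $0$, a push edge $a$ of weight $1$, and a pop edge $b$ of weight $-3$. Its paths are the infinite concatenations of blocks $c$ and $a^nb^nc$, and the finite concatenations followed by $a^\omega$. Paths of the second kind have value $(1,1)$.

Let a path of the first kind have limit inferior $l$ and limit superior $u>0$. The total weight at the start of a block is at most $0$, and positive averages peak at the end of $a^n$. Hence there are infinitely many blocks, starting at times $t$, with $\nu=n/(t+n)\ge u-o(1)$. After $b^n$ the average is at most $-2n/(t+2n)=-2\nu/(1+\nu)$. Therefore
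$$l\le -\frac{2u}{1+u}.$$
For $0<u<1$ equality is achieved by choosing $\nu\to u$ and separating the blocks by runs of $c$ so long that the earlier weight is $o(t)$. Thus a piece of a hyperbola bounds the value set, which is therefore not a finite union of polyhedra. The maximum of $\min(u,1-|l|)$ over all paths is $\sqrt2-1$.

**Key obstacles and overview of the solution.** There are three obstacles.

(a) A limit superior may be attained while the stack is high, at an average that cannot be sustained. The sums of the pumpable pairs, which suffice in [6], therefore do not determine the answer. We record the two halves of each pair separately, and their order, in a *skeleton* of exponential size.

(b) The phases of a path may have very different lengths, and a deficit may be made negligible by waiting. We introduce a tolerance $\varepsilon$. For each fixed $\varepsilon$, a single recession direction of a polyhedron describes all the phases.

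(c) The unknown value occurs in the coefficients of the resulting system, which is therefore non-linear and of exponential size. We eliminate all variables except the $2k$ coordinates of the value before using real algebra.

### 2.1 Characterization by linear systems

**Cycle languages.** For a head $(q,\gamma)$, let $L_{q,\gamma}$ consist of the non-empty edge sequences that lead from a configuration with this head to a configuration with the same head, without removing the top symbol of the first configuration. This language is closed under concatenation, and the standard translation gives a context-free grammar for it in polynomial time.

Every infinite path has infinitely many configurations whose stack is a prefix of all later stacks [6], and infinitely many of them share a head. So the path has a suffix in $L_{q,\gamma}^\omega$ for a reachable head $(q,\gamma)$. Conversely, for a reachable head, every word of $L_{q,\gamma}^\omega$ is a suffix of a path. Values do not depend on finite prefixes, and the reachable heads are computable in polynomial time.

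Hence it suffices to study $L^\omega$ for one non-empty cycle language $L$. We fix a grammar for $L$ in Chomsky normal form with $N$ nonterminals, all of them useful.

**Effects and pumps.** The *effect* of $v\in E^*$ is $\mathsf{eff}(v)=(|v|,w(v))\in\mathbb R^{1+k}$. We write $t,x_1,\dots,x_k$ for the coordinate functions on this space. For a linear form $g$ we abbreviate $g(\mathsf{eff}(v))$ by $g(v)$. Distances are in the maximum norm.

A *pump* of a nonterminal $X$ is a pair $(\alpha,\beta)$ of possibly empty words with $X\Rightarrow^*\alpha X\beta$. Let $M_X$ be the set of the pairs $(\mathsf{eff}(\alpha),\mathsf{eff}(\beta))$. It is closed under addition, because pumps can be nested. The *pump cone* $K_X$ is the closure of the set of non-negative multiples of elements of $M_X$.

The first lemma gives a short description of the pump cone. It uses Esparza's theorem [9, Theorem 3.1] in the following form. Suppose that a multiset of rules rewrites each nonterminal exactly as often as it occurs in a given sentential form and in the right-hand sides of the multiset together. Suppose also that each of its nonterminals is reachable from the sentential form through rules of the multiset. Then the multiset is that of a derivation of a terminal word from the sentential form.

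**Lemma 1.** *One can compute in polynomial time integer matrices $B$ and $C$ such that $K_X=\{Cf\mid f\ge0,\ Bf=0\}$.*

*Proof.* Take copies $Y^L,Y^R,\hat Y$ of each nonterminal and copies $e^L,e^R$ of each letter. The $L$-copies and the $R$-copies inherit the rules of the grammar. For every rule $Y\to Y_1Y_2$ add $\hat Y\to Y_1^L\hat Y_2$ and $\hat Y\to\hat Y_1Y_2^R$, and let $\hat X$ also produce the empty word. From $\hat X$ this grammar derives exactly the words $\alpha^L\beta^R$ for the pumps $(\alpha,\beta)$ of $X$. Remove its useless nonterminals.

For a vector $f$ of rule multiplicities, let $(Bf)_Y$ be the number of times that $Y$ is rewritten minus the number of times that it is produced. Let $Cf$ be the pair of the total effects of the $L$-letters and of the $R$-letters produced.

Let $P=\{Cf\mid f\ge 0,\ Bf=\mathbf 1_{\hat X}\}$. This polyhedron contains $M_X$, and its recession cone is the cone in the statement. If $a\in M_X$, then $na\in P$ for all $n\in\mathbb N$, so $a$ is in the recession cone. That cone is closed, so it contains $K_X$.

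Conversely, let $f\ge0$ be an integer vector with $Bf=0$. Choose $r$ derivations from $\hat X$ that together use every rule, and let $f_0$ be their total multiplicity vector. By Esparza's theorem, $f_0+nf$ belongs to a derivation of a terminal word from $\hat X^r$. Hence $Cf_0+nCf\in M_X$ for all $n$, and $Cf\in K_X$. The claim follows since the integer vectors generate the cone $\{f\ge0\mid Bf=0\}$. ∎

**Skeletons.** A *skeleton* is a derivation tree of a word of $L$ with at most $2N$ inner (nonterminal) nodes on each branch. It has fewer than $4^N$ inner nodes. In the left-to-right depth-first traversal, each inner node has two *slots*, one when it is entered and one when it is left. We number the slots $1,\dots,S$ in this order.

A *filling* assigns to each inner node a pump $(\alpha,\beta)$ of its label. It generates a word of $L$: we write $\alpha$ in the entering slot, $\beta$ in the leaving slot, and the letter at each leaf. A *marked skeleton* is a skeleton with a distinguished slot $s^*$.

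**Lemma 2.** *For every $u\in L$ and every position of $u$, some filling of some skeleton generates $u$ so that this position is a leaf of the skeleton.*

*Proof.* Take a derivation tree of $u$. Colour each inner node by its label and by whether it is an ancestor of the given position. Starting from the root, process a node $\nu$ as follows. Choose a descendant $\nu'$ of the same colour, possibly $\nu$ itself, that has no proper descendant of this colour. The part of the tree between $\nu$ and $\nu'$ is a pump, and it does not contain the given position. Put $\nu'$ in the skeleton with this pump, and process its children. The inner nodes on a branch of the resulting skeleton have distinct colours, and there are $2N$ colours. ∎

**The linear system.** Fix real linear forms $g_1,\dots,g_a$, where $a\ge0$. Consider a marked skeleton, a further linear form $h$, and $\varepsilon>0$. The system $\Sigma(h,\varepsilon)$ has variables $\vec y_1,\dots,\vec y_S\in\mathbb R^{1+k}$. With $\vec z_s=\vec y_1+\dots+\vec y_s$, its constraints are:

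1. $(\vec y_s,\vec y_{s'})\in K_X$ whenever $s<s'$ are the two slots of a node labelled $X$;
2. $g_i(\vec z_s)+\varepsilon\, t(\vec z_s)\ge0$ for all $i$ and $s$;
3. $t(\vec z_{s^*})=1$ and $h(\vec z_{s^*})+\varepsilon\, t(\vec z_{s^*})\ge0$.

Constraint 1 implies $t(\vec y_s)\ge0$, so a solution remains a solution when $\varepsilon$ increases.

The next lemma turns a solution into words. Approximating a point of a closed cone creates an error proportional to the scale of the whole word, which is too large for its short prefixes. We absorb this error with an initial buffer.

**Lemma 3.** *If $\Sigma(h,\varepsilon)$ is feasible, then there is a constant $c\ge0$ with the following property. For every $R_0$ there is a word of $L$ such that*

*(i) every prefix $v$ satisfies $g_i(v)\ge-2\varepsilon|v|-c$ for all $i$; and*

*(ii) some prefix $p$ with $|p|\ge R_0$ satisfies $h(p)\ge-2\varepsilon|p|$.*

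*Proof.* Fix a solution, and let $Z$ be the polygonal line through $\vec 0,\vec z_1,\dots,\vec z_S$. Put $G_i=g_i+2\varepsilon t$ and $H=h+2\varepsilon t$. Then $G_i\ge0$ on $Z$. Since $t(\vec z_S)\ge t(\vec z_{s^*})=1$, we also have $G_i(\vec z_S)\ge\varepsilon$ and $H(\vec z_{s^*})\ge\varepsilon$.

Call $u\in L$ an *$(\eta,R)$-copy* if, after division by $R$, the effect of every prefix is within $\eta$ of $Z$, the effect of some prefix is within $\eta$ of $\vec z_{s^*}$, and the effect of $u$ is within $\eta$ of $\vec z_S$.

For every $\eta>0$ there are copies with arbitrarily large $R$. Indeed, let $0<\delta<\eta/S$. Since each $M_X$ is closed under addition, there is a common integer $D\ge1$ such that every inner node has a pump $(\alpha,\beta)$ whose pair of effects is within $\delta D$ of $D(\vec y_s,\vec y_{s'})$. Fill the node with $(\alpha^n,\beta^n)$ and let $R=nD$. A prefix that ends in slot $s$, after $j$ complete repetitions of the word of that slot, has effect
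$$R\,\big(\vec z_{s-1}+\tfrac jn\,\vec y_s\big)$$
up to an error of $S\delta R+O(1)$, where the constant does not depend on $n$. For large $n$ this gives an $(\eta,R)$-copy.

A sufficiently accurate copy $b\in L$ satisfies $G_i(b)>0$ for all $i$. Fix $b$, and choose $c\ge 0$ with $G_i(v)\ge-c$ for all $i$ and all prefixes $v$ of $b$. Let $\Lambda$ be a Lipschitz constant for $H$ and all $G_i$. Choose $\kappa>0$, and then $\eta>0$, such that
$$\kappa|H(b)|\le\varepsilon/4,\qquad \Lambda\eta\le\varepsilon/4,\qquad \Lambda\eta\le\kappa\, G_i(b)\ \text{ for all } i.$$
For an $(\eta,R)$-copy $u$, consider the word $b^{\lceil\kappa R\rceil}u\in L$. Prefixes that end in the first part have $G_i\ge-c$. Later prefixes have $G_i\ge\kappa R\,G_i(b)-\Lambda\eta R\ge0$. The prefix that corresponds to $\vec z_{s^*}$ has length at least $\kappa R$, and there
$$H\ \ge\ -(\kappa R+1)|H(b)|+\varepsilon R-\Lambda\eta R\ \ge\ \varepsilon R/2-|H(b)|.$$
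So (i) and (ii) hold for large $R$. ∎

We can now characterize mixed conjunctions.

**Proposition 1.** *Let $h_1,\dots,h_b$ be real linear forms, where $b\ge1$. The following are equivalent.*

1. *Some $\pi\in L^\omega$ satisfies $\liminf g_i(v)/|v|\ge0$ for all $i$ and $\limsup h_j(v)/|v|\ge0$ for all $j$, where $v$ ranges over the prefixes of $\pi$.*
2. *For every $j$ there is a marked skeleton for which $\Sigma(h_j,\varepsilon)$ is feasible for all $\varepsilon>0$.*

*Proof.* We first assume item 1, and fix $j$ and $\varepsilon$. There is a constant $c$ with $g_i(v)+\varepsilon|v|\ge-c$ for all $i$ and all prefixes $v$. There are also infinitely many prefixes $p$ with $h_j(p)+\varepsilon|p|\ge0$. Extend each such $p$ to a prefix of $\pi$ that belongs to $L$. Apply Lemma 2 to the last position of $p$, and mark the slot just before this leaf. One marked skeleton is obtained for infinitely many $p$.

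For these $p$, let $\vec y_s$ be the effect of the word in slot $s$. Then $\vec z_s$ is the effect of a prefix of $\pi$ with at most $4^N$ letters omitted, namely the leaves. Hence there is a constant $c'$, independent of $p$, such that these vectors satisfy Constraint 1 and
$$g_i(\vec z_s)+\varepsilon t(\vec z_s)\ge-c'\quad\text{for all } i,s,\qquad h_j(\vec z_{s^*})+\varepsilon t(\vec z_{s^*})\ge-c'.$$
By Lemma 1 these constraints define a polyhedron, and $t(\vec z_{s^*})$ is unbounded above on it. So it has a recession direction with $t(\vec z_{s^*})=1$, and such a direction is a solution of $\Sigma(h_j,\varepsilon)$. There are finitely many marked skeletons and feasibility is monotone in $\varepsilon$. Thus one marked skeleton works for all $\varepsilon$.

We now assume item 2. Let $j_1,j_2,\dots$ cycle through $1,\dots,b$, and let $c_r$ be the constant of Lemma 3 for $h_{j_r}$ and $\varepsilon=1/r$. Choose words $u_1,u_2,\dots$ successively by that lemma, so that the distinguished prefix $p_r$ of $u_r$ satisfies
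$$|p_r|\ \ge\ r\,\big(1+|u_1\cdots u_{r-1}|+c_1+\dots+c_{r+1}\big).$$
Let $\pi=u_1u_2\cdots$, and let $v$ be a prefix that ends in $u_{r+1}$. Charge $2/r'$ to each letter of $v$ that lies in $u_{r'}$. The total charge is $o(|v|)$, and $c_1+\dots+c_{r+1}\le|v|/r$. By (i) we get $g_i(v)\ge-o(|v|)$. For $v=u_1\cdots u_{r-1}p_r$, item (ii) gives $h_{j_r}(v)\ge-O(|v|/r)$. Hence $\pi$ satisfies item 1. ∎

### 2.2 The algorithms

We use the following result of Renegar [13]. An existential sentence over the reals with $n$ variables and $s$ integer polynomials of degree at most $d$, where $s,d\ge2$, can be decided in time $(sd)^{O(n)}$ times a polynomial in the length of the sentence.

**Theorem 1.** *For every WPS $\mathcal A$, the set $\mathsf{Val}(\mathcal A)$ is semialgebraic, and a quantifier-free formula with integer coefficients that defines it is computable. The general problem is in NEXPTIME, with the dimension as part of the input.*

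*Proof.* For $\theta=(l_1,\dots,l_k,u_1,\dots,u_k)$ define
$$g_i=x_i-l_it,\qquad g_{k+i}=u_it-x_i\quad(1\le i\le k),\qquad h_j=-g_j\quad(1\le j\le 2k).$$
An infinite word has value $\theta$ exactly when it satisfies the inequalities in item 1 of Proposition 1 for these forms.

Fix a cycle language, an index $j$, and a marked skeleton. Using Lemma 1 and slack variables, write $\Sigma(h_j,\varepsilon)$ as
$$A(\theta,\varepsilon)f=d,\qquad f\ge0.$$
The system has exponential size and $d$ is constant. The entries of $A$ are integer polynomials of degree at most one in $(\theta,\varepsilon)$, with coefficients of polynomial length.

A feasible system of this form has a basic feasible solution. That is, there are a set $I$ of rows and a set $J$ of columns such that $A_{I,J}$ is invertible, and the vector equal to $A_{I,J}^{-1}d_I$ on $J$ and zero elsewhere is a solution. By Cramer's rule, this property of $(I,J)$ is a conjunction $\psi(\theta,\varepsilon)$ of exponentially many polynomial sign conditions. The polynomials have exponential degree in only $2k+1$ variables. So they have exponentially many monomials, with coefficients of exponential length, and can be computed in exponential time by interpolation.

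For fixed $\theta$, the sign of a polynomial for all small $\varepsilon>0$ is the sign of its lowest non-zero coefficient as a polynomial in $\varepsilon$, or zero if there is none. We thus obtain in exponential time a quantifier-free formula $\psi^*(\theta)$ stating that $\psi(\theta,\varepsilon)$ holds for all small $\varepsilon>0$.

If $\psi^*(\theta)$ holds, then by monotonicity the system is feasible for all $\varepsilon>0$. Conversely, if it is feasible for all $\varepsilon>0$, then one pair $(I,J)$ works along a sequence $\varepsilon\to0$. Since the signs are eventually constant, $\psi^*(\theta)$ holds for this pair.

Hence $\mathsf{Val}(\mathcal A)$ is the finite union of the sets defined by $\psi_1^*\wedge\dots\wedge\psi_{2k}^*$. The union ranges over the choices of a reachable head and, for each $j$, a marked skeleton and a pair $(I,J)$. The algorithm guesses these choices and decides
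$$\exists\theta\ \ \Phi(\theta)\wedge\psi^*_1(\theta)\wedge\dots\wedge\psi^*_{2k}(\theta).$$
This sentence has exponential length and degree, and $2k$ variables. By Renegar's result it is decided in exponential time. ∎

**Remark 1.** By quantifier elimination, the supremum over all infinite paths of an expression built from the limits and rational constants with $\min$, $\max$, sum and negation is a computable algebraic number, provided an infinite path exists. Theorem 1 also holds for paths that must satisfy a Büchi condition on the states. It suffices to keep in $L_{q,\gamma}$ only the words that visit an accepting state, and this language is again context-free and closed under concatenation.

Without limit-inferior constraints, the skeleton is not needed.

**Theorem 2.** *Given a WPS of any dimension, one can decide in polynomial time whether some path satisfies $\mathsf{LimSupAvg}_j\ge0$ for all $j$.*

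*Proof.* Apply Proposition 1 with $a=0$ and $h_j=x_j$. Call a vector *elementary* if it equals $\vec y$ or $\vec y+\vec y\,'$ for some $(\vec y,\vec y\,')$ in some $K_X$. We claim that item 2 holds for $j$ iff some elementary vector has $t=1$ and $x_j\ge0$. By Lemma 1 this is checked with $2N$ linear programs, and we do so for every reachable head and every $j$.

In a solution of $\Sigma(x_j,\varepsilon)$, the vector $\vec z_{s^*}$ is a sum of elementary vectors. Those with $t=0$ are zero, since the weights are bounded. So some elementary vector has $t=1$ and $x_j\ge-\varepsilon$. The elementary vectors with $t=1$ form a compact set, and we let $\varepsilon$ tend to $0$.

Conversely, every $X$ occurs in a skeleton: take a shortest branch from the root to $X$ and complete it with subtrees of minimal height. Assign $(\vec y,\vec y\,')$ to this node and zero to all the others, and mark the appropriate slot of the node. ∎

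## 3 Hardness for Mixed Objectives

In this section we prove the two lower bounds. For NEXPTIME-hardness we first reduce a tiling problem to programs with one real register. We then store the register as the ratio of two accumulated weights. The limit-inferior constraints keep these two weights non-negative up to lower-order terms. The limit-superior constraint forces the path to incur a debt that only an exact simulation can repay.

### 3.1 Register programs

**Register programs.** An *instruction* is an affine map $f:\mathbb R\to\mathbb R$ with rational coefficients and $f(0)\in[0,1]$. A *register program* is an acyclic context-free grammar in Chomsky normal form whose terminals are instructions. A word $f_1\cdots f_r$ is *good* if the sequence given by $\xi_0=1$ and $\xi_i=f_i(\xi_{i-1})$ stays in $[0,1]$ and ends with $\xi_r=1$.

**Square tiling.** The input consists of a number $n$ in unary and a set of tiles $(\mathsf w,\mathsf n,\mathsf e,\mathsf s)$ with edge colours in $\{0,\dots,d\}$, where $d\ge1$. The question is whether the square of side $\sigma=2^n$ can be tiled so that adjacent edges agree and all border edges have colour $0$. This is a standard NEXPTIME-complete problem (see [8]); the input of the simulated machine is coded in the tile set.

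**Lemma 4.** *It is NEXPTIME-hard to decide whether a register program generates a good word.*

*Proof.* Consider an array of integers $c_0,c_1,\dots$, initially zero, with a pointer initially at $0$. The commands $R$ and $R^{-1}$ move the pointer by one, and $[e]$ adds $e$ to the entry under the pointer. Let $K=2\sigma+2$. A *cell* is a word
$$[\mathsf w]\ R\ [\mathsf n]\ R^{K}\ [-\mathsf s]\ R^{-K}\ R\ [-\mathsf e]$$
for some tile. A *row* consists of $\sigma$ cells followed by $R^2$. A *square* consists of $\sigma$ rows followed by $R^{-\sigma K}$. By repeated doubling, the squares are generated by an acyclic grammar of polynomial size.

The cell in row $i$ and column $j$, counted from $0$, starts at position $p=iK+2j$. Its west, north, east and south edges contribute to the positions $p$, $p+1$, $p+2$ and $p+1+K$. Two edges contribute to the same position exactly when they are adjacent, and then they have opposite signs. Hence the final array is zero iff the chosen tiles form a valid tiling. At all times the pointer lies between $0$ and $M=(\sigma+1)K$, and $|c_i|\le d$. The pointer ends at $0$.

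Put
$$\ell=2M+d,\qquad \rho=\frac{\ell}{\ell+1},\qquad \delta=\frac1{4d(M+1)}.$$
Replace $R^{\pm1}$ by $\xi\mapsto\rho^{\pm1}\xi$. For $e\ge0$ replace $[e]$ by $\xi\mapsto\xi+e\delta$. For $e<0$ replace it by $\xi\mapsto1-\xi$ followed by $\xi\mapsto1+e\delta-\xi$, which together also add $e\delta$. Start with $\xi\mapsto\xi/2$ and finish with $\xi\mapsto2\xi$. All these maps are instructions of polynomial size.

Between commands, when the pointer is at $p$, the register holds
$$\rho^{\,p}\Big(\frac12+\delta\sum_{i=0}^{M}c_i\,\rho^{-i}\Big).$$
Since $\rho^M\ge1-M/(\ell+1)\ge1/2$, this number is in $[0,1]$, and so are the intermediate values $1-\xi$. Thus the word is good iff the final array satisfies $\sum_ic_i\rho^{-i}=0$. If $(\ell+1)/\ell$ is a root of a non-zero integer polynomial, then $\ell$ divides its leading coefficient. Since $|c_i|\le d<\ell$, the word is good iff the final array is zero. ∎

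### 3.2 NEXPTIME-hardness

**Gadgets.** Write $\langle\xi\rangle=(\xi,1-\xi)$. For an instruction $f$ and a rational *factor* $s>1$, the gadget $G(f,s)$ chooses $\lambda,\mu\ge0$ and moves a point of the plane in four phases, by
$$-\lambda\langle1\rangle,\qquad-\mu\langle0\rangle,\qquad+s\mu\langle f(0)\rangle,\qquad+s\lambda\langle f(1)\rangle.$$
The occurrences of $\lambda$ and $\mu$ are nested, so a stack can match them.

**Lemma 5.** *Let $G(f,s)$ start at $(x,y)=T\langle\xi\rangle$, where $T\ge0$ and $\xi\in[0,1]$.*

1. *If every phase ends in $\mathbb R_{\ge0}^2$, then the final point has coordinate sum at most $sT$. In case of equality the final point is $sT\langle f(\xi)\rangle$.*
2. *If $f(\xi)\in[0,1]$, then for $\lambda=x$ and $\mu=y$ every phase ends in $\mathbb R^2_{\ge0}$, and the final point is $sT\langle f(\xi)\rangle$.*

*Proof.* Non-negativity after the first two phases means $\lambda\le x$ and $\mu\le y$. The final sum is $T+(s-1)(\lambda+\mu)$. This is at most $sT$, with equality only for $\lambda=x$ and $\mu=y$. For this choice the second phase ends at the origin, and the third ends at $sy\langle f(0)\rangle\ge\vec 0$. Since $f$ is affine, the fourth ends at $sy\langle f(0)\rangle+sx\langle f(1)\rangle=sT\langle f(\xi)\rangle$. ∎

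Item 1 lets us test a whole sequence of gadgets by comparing the final sum with the product of the factors. A product of exponentially many factors has in general an exponentially long representation, so it cannot serve as a weight. We avoid this by rounding the product up at every level of the grammar.

**Lemma 6.** *From a register program one can construct in polynomial time an acyclic grammar over gadgets with the following properties. Its words spell exactly the words of the program, with identity instructions inserted. In each of its words the product of the factors is exactly $2$.*

*Proof.* Number the nonterminals $Y_1,\dots,Y_H$ so that $Y_H$ is the start symbol and every rule $Y_h\to Y_iY_j$ has $i,j<h$. Let $s_h=1+3^{h-H}$. Since $(1+u)^2<1+3u$ for $0<u<1$, we have $s_is_j<s_h$ for every such rule. Replace the rules $Y_h\to f$ and $Y_h\to Y_iY_j$ by
$$Y_h\to G(f,s_h),\qquad Y_h\to Y_i\,Y_j\,G\big(\mathrm{id},\,s_h/(s_is_j)\big).$$
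By induction, every word derived from $Y_h$ has product $s_h$. Finally $s_H=2$. ∎

**The reduction.** Given a register program, we construct a two-dimensional WPS $\mathcal A$ that repeats *rounds* with the following four phases.

- *Phase A.* Take any number of times a self-loop with command skip and weight $(0,1)$.
- *Phase B.* Take any number $m$ of times a self-loop that pushes a symbol and has weight $(1,-1)$.
- *Simulation.* Generate a word of the grammar of Lemma 6 on the stack, from left to right, and execute its gadgets.
- *Repayment.* Pop the $m$ symbols of phase B, and add $(-2,0)$ for each of them.

Let $D$ be a common denominator of all the vectors $s\langle f(0)\rangle$ and $s\langle f(1)\rangle$ in the grammar. It has polynomial length. In a gadget, $\lambda$ and $\mu$ range over the multiples of $D$. Each of the first two phases is a loop that pushes one symbol per $D$ units, and each of the last two is a loop that pops these symbols. Every iteration adds a fixed integer vector.

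All edges other than the self-loops of phases A and B are called *ordinary*. An integer vector is added by a subroutine that takes unit steps $\pm(1,0)$ and $\pm(0,1)$, and this subroutine has polynomial size by repeated doubling. All other ordinary edges have weight zero. We put seven ordinary edges of weight zero immediately before each unit step.

The system has polynomial size and weights in $\{-1,0,1\}$. The number of gadgets in a round, the length of a loop iteration, and the number of steps of a round outside the loops are bounded by constants. Here and below, constants may depend on $\mathcal A$.

For a prefix $v$, let $(x(v),y(v))=w(v)$ and $z(v)=2x(v)-|v|$. A path is *winning* if
$$\mathsf{LimInfAvg}_1\ge0,\qquad\mathsf{LimInfAvg}_2\ge0,\qquad\mathsf{LimSupAvg}_1\ge\tfrac12.$$
Equivalently, $x(v),y(v)\ge-o(|v|)$ along all prefixes, and $z(v)\ge-o(|v|)$ along some infinite sequence of prefixes.

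**Lemma 7.** *If the program generates a good word, then $\mathcal A$ has a winning path.*

*Proof.* Let the corresponding gadget word have length $r$, and let $m$ be a multiple of $D^{r}$. Starting from $(x,y)=(0,0)$, take each of the two self-loops $m$ times. This leads to $m\langle1\rangle$. Execute the gadgets as in item 2 of Lemma 5; the choice of $m$ makes all $\lambda$ and $\mu$ multiples of $D$. We reach $2m\langle1\rangle$, and the repayment leads back to $(0,0)$.

Throughout the round, $x$ and $y$ are bounded below by a constant. At the end of phase B we have $x=m$, and $2m+O(1)$ steps of the round have been taken. Repeat such rounds with $m$ growing so fast that the earlier rounds have total length $o(m)$. The resulting path is winning. ∎

For the converse we must show that earlier rounds cannot help the simulation.

**Lemma 8.** *If $\mathcal A$ has a winning path, then the program generates a good word.*

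*Proof.* A winning path has infinitely many rounds. Otherwise it eventually takes only the loop of phase A, only the loop of phase B, or only ordinary edges. In the first and the third case $\mathsf{LimSupAvg}_1\le1/8$, and in the second case $\mathsf{LimInfAvg}_2=-1$.

*Step 1: two inequalities.* Let $v$ be the prefix that ends just before phase B of some round. Let it have $n_A$ steps on the loop of phase A, $n_B$ steps on the loop of phase B, and $n_O$ ordinary steps. At most $n_O/8$ ordinary steps have non-zero weight. All the $n_B$ symbols have been repaid, so $n_O\ge16n_B$. Therefore
$$z(v)\le-n_A+n_B-\tfrac34n_O\le-\tfrac12|v|,\tag{1}$$
$$x(v)+y(v)+z(v)\le n_B-\tfrac58n_O\le-\tfrac12(n_B+n_O).\tag{2}$$

*Step 2: choice of rounds.* We claim that $z(p)\ge-o(|p|)$ along a sequence of prefixes $p$ that end at the end of a phase B. Let $p'$ be a long prefix with $z(p')\ge-\varepsilon|p'|$, where $\varepsilon\le3/4$. If $p'$ ends inside a phase B, extend it to the end $p$ of this phase, which increases both $z$ and the length. Otherwise let $p$ be the last end of a phase B before the end of $p'$. Only ordinary steps and steps of phase A lie in between, so
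$$z(p)\ge z(p')+\tfrac34(|p'|-|p|).$$
In both cases $z(p)\ge-\varepsilon|p|$, which proves the claim.

Write such a $p$ as $v$ followed by $m$ steps of phase B. Then $z(p)=z(v)+m$, so (1) gives $m\ge|v|/2-o(|p|)$. Hence $|p|=O(m)$ and $m\to\infty$. Phase B preserves $x+y$, so (2) gives
$$x(p)+y(p)\le m-\tfrac12(n_B+n_O)+o(m).\tag{3}$$

*Step 3: passing to the limit.* Suppose that a gadget of one of these rounds starts at time $O(m)$. Its first phase takes $O(\lambda+1)$ steps and decreases $x$ by $\lambda$. Since the path is winning, $\lambda\le O(m)+o(m+\lambda)$, and so $\lambda=O(m)$. In the same way $\mu=O(m)$, and the gadget ends at time $O(m)$. By induction on the bounded number of gadgets, the whole round ends at time $O(m)$.

Pass to a subsequence of rounds that use the same gadget word, and along which $w(p)/m$, $(n_B+n_O)/m$ and all the numbers $\lambda/m$ and $\mu/m$ converge. The limits describe an execution of the gadget word with real parameters. All its phases end in $\mathbb R^2_{\ge0}$, because $x,y\ge-o(m)$ throughout the round. Its final point is at least $(2,0)$, because the repayment follows.

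*Step 4: exactness.* Let $T$ be the coordinate sum of the starting point of this execution, and let $e$ be the limit of $(n_B+n_O)/m$. By (3) we have $T\le1-e/2$. By Lemmas 5 and 6 the final sum is at most $2T$, and we know that it is at least $2$. Hence $e=0$ and $T=1$, the final point is $2\langle1\rangle$, and every gadget attains equality in Lemma 5.

Phase A does not change $x$, so $e=0$ implies $x(v)/m\to0$ and $x(p)/m\to1$. Thus the starting point is $\langle1\rangle$. By Lemma 5, the point after the $i$-th gadget is a positive multiple of $\langle\xi_i\rangle$, where $\xi_i$ is the register value after $i$ instructions. These points are non-negative and the last one is $2\langle1\rangle$. So the word is good. ∎

Lemmas 4, 7 and 8 and Theorem 1 give the following result.

**Theorem 3.** *It is NEXPTIME-complete to decide whether a two-dimensional WPS with weights in $\{-1,0,1\}$ has a path with $\mathsf{LimInfAvg}_1\ge0$, $\mathsf{LimInfAvg}_2\ge0$ and $\mathsf{LimSupAvg}_1\ge1/2$. In particular, the general problem is NEXPTIME-complete for every fixed $k\ge2$.*

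**Remark 2.** Constraints with threshold $0$ only ask whether an accumulated weight is at least $-o(|v|)$, along all prefixes or along infinitely many. They are therefore preserved when all weights are multiplied by a positive constant, and when each edge is replaced by a non-empty path of bounded length with the same total weight.

**Corollary 1.** *It is NEXPTIME-complete to decide whether a three-dimensional WPS with weights in $\{-1,0,1\}$ has a path with $\mathsf{LimInfAvg}_1\ge0$, $\mathsf{LimInfAvg}_2\ge0$ and $\mathsf{LimSupAvg}_3\ge0$.*

*Proof.* Add the dimension $w_3=2w_1-1$, split every edge into three edges with weights in $\{-1,0,1\}$, and use Remark 2. ∎

### 3.3 NP-hardness for one constraint of each kind

We finally consider the smallest mixed conjunction. We reduce from Subset Product, which is NP-complete [10]: given positive integers $a_1,\dots,a_n$ and $b$, is $b$ the product of a subfamily of the $a_j$?

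**The reduction.** Let $r^*=2^{-n}/b$, and let $p_j=n+1-j$ for $0\le j\le n$, where $n\ge1$. We call the two dimensions $x$ and $z$, and write paths as words of weight vectors. The system repeats rounds
$$(1,\ r^*-p_0)^m\ \ I_1\cdots I_n\ \ (-r^*,\ -3p_0)^m\qquad(m\ge1).$$
The block $I_j$ chooses $r_j\in\{1/2,\ 1/(2a_j)\}$ and an integer $\lambda_j\ge0$, and is
$$I_j=(-1,0)^{\lambda_j}\ (r_j,\ p_{j-1}-r_jp_j)^{\lambda_j}.$$
Equal exponents are matched with the stack. The instance is positive iff $\prod_jr_j=r^*$ for some choice of the $r_j$. By Remark 2 and repeated doubling, we can implement the system in polynomial size with weights in $\{-1,0,1\}$, while measuring time in letters of the word above.

**Theorem 4.** *It is NP-hard to decide whether a two-dimensional WPS with weights in $\{-1,0,1\}$ has a path with $\mathsf{LimInfAvg}_1\ge0$ and $\mathsf{LimSupAvg}_2\ge0$.*

*Proof.* If $I_j$ leads from $(x,z)$ to $(x',z')$, then
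$$p_jx'+z'=p_{j-1}x+z-(x-\lambda_j).\tag{4}$$
The first $m$ letters of a round increase $p_0x+z$ by $r^*m$.

Suppose that $\prod_jr_j=r^*$. Start a round with $x=0$ and always take $\lambda_j=x$, which is an integer for suitable $m$. After $I_n$ we have $x=r^*m$. By (4), at this point $z$ is back at its value at the start of the round. The round ends with $x=0$, and $x$ is never negative. Rapidly growing values of $m$ give the required path.

Conversely, take a path that satisfies both constraints. It has infinitely many rounds, since staying in a push loop forever violates one of them. The coordinate $z$ does not decrease inside $I_1\cdots I_n$, and elsewhere it decreases by at least $1$ per letter. As in Step 2 of Lemma 8, there is a sequence of rounds with $z\ge-o(t)$ at the time $t$ when $I_n$ ends.

Let such a round start at time $t_0$. Every pair of letters matched by the stack decreases $3p_0x+z$ by at least $1$. So $3p_0x+z\le-t_0/2$ at time $t_0$. Since $x\ge-o(t_0)$, we get $p_0x+z\le-t_0/2+o(t_0)$ at that time.

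As in Step 3 of Lemma 8, all $\lambda_j$ are $O(t_0+m)$. Divide all quantities by $t_0+m$, and pass to a convergent subsequence with constant choices $r_j$. We keep the same names for the limits. In the limit, $\lambda_j\le x$ at the start of each $I_j$. After $I_n$ we have $z\ge0$, and $x\ge r^*m$ because of the last $m$ letters. Since $p_n=1$, equation (4) gives, after $I_n$,
$$r^*m\ \le\ x+z\ \le\ r^*m-t_0/2.$$
Hence $t_0=0$ and $m=1$. Moreover $\lambda_j=x$ at the start of every $I_j$, and $x=r^*$ after $I_n$. So $x$ equals $1$ before $I_1$ and is multiplied by $r_j$ in $I_j$. It follows that $\prod_jr_j=r^*$. ∎

**Concluding remarks.** For pushdown graphs, conjunctions of non-strict lower bounds are decidable in polynomial time as long as they use only one kind of limit. Three constraints that use both kinds are NEXPTIME-complete, and so are arbitrary polynomial conditions in any number of dimensions. We have not determined the exact complexity of two cases. One constraint of each kind lies between NP-hardness and NEXPTIME. For the general problem with a single weight function we have only the NEXPTIME upper bound.
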